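# Acyclic fixed-charge networks whose di-cut formulation is tight for every choice of plants and customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncapacitated fixed-charge flow problems are studied on acyclic networks in which any node may be a plant, with its own set-up cost, and any node may be a customer. For problems with fixed charges only, it is shown that the di-cut inequalities give a complete linear description for all choices of plants and customers if and only if the network avoids two configurations. The first is a cycle with an odd number, at least three, of sources. The second is a subdivision of one network on eight nodes, which cannot be detected by half-integral points. For acyclic networks without parallel arcs, we also determine when the multi-commodity reformulation is tight for all plants, demands, fixed charges and unit costs.

Key words: Fixed-Charge Networks, Polyhedral Description, Di-cut Inequalities, Steiner Arborescences, Lot-Sizing.

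AMS Subject classification: 90C57, 90B10.

## 1 Introduction

Splitting a flow according to its destination is a standard way to strengthen the formulation of a production or distribution problem. For some networks it removes the integrality gap altogether. Krarup and Bilde [12] proved this for economic lot-sizing. Van Hoesel, Wagelmans and Wolsey [11] proved it for lot-sizing with start-up costs (ELSS), and they interpreted their inequalities as di-cuts in a fixed-charge network. Rardin and Wolsey [14] described the projection of the multi-commodity reformulation for an arbitrary network. This leaves the question of which networks make the reformulation tight.

With fixed charges only, the problem is that of a Steiner arborescence, and the reformulation is equivalent to the di-cut inequalities (see Wong [17]). These are complete when there is one customer, when every node is a customer (Edmonds [7]), and when the network, including its root, is series-parallel (Goemans [9]). They can fail with two customers (Ball et al. [4]). The closest exact characterization known to us is that of Baïou and Barahona [3]. It concerns location problems in which a customer is served over a single arc, and its obstructions are odd cycles.

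The network of [11] suggests where to look for a general answer. It is not series-parallel, but after removal of the root each of its cycles consists of just two directed paths. We therefore consider an acyclic network without its root, allow supply at every node, and count the changes of direction along cycles.

Our main result characterizes the acyclic networks for which the di-cut inequalities are complete for every choice of plants and customers. Besides cycles of the wrong parity there is exactly one obstruction, up to subdivision. The proof rests on the theorem of Lehman [13] on minimally non-ideal clutters. The use of two minimum solutions with a single common element is borrowed from Guenin [10] and Schrijver [15].

Section 2 contains the model and the obstructions. The characterization is proved in section 3. In section 4, unit costs are added, and the corresponding characterization is obtained for networks without parallel arcs. Section 5 lists what remains open.

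## 2 Formulation of the problem: odd rings and moths

Let $H=(V,A)$ be a finite acyclic digraph. Add a root $r$ and a *supply arc* $(r,v)$ for each $v\in V$. Opening a supply arc means setting up a plant. Let $\bar A$ be the set of all arcs, and let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving $S\subseteq V$.

Parameters:

- $K\subseteq V$: the customers, with demands $d_k>0$;
- $f_a\ge0$ $(a\in\bar A)$: the fixed charge of arc $a$;
- $c_a\ge0$ $(a\in\bar A)$: the unit cost of arc $a$.

Variables:

- $y_a$: equal to 1 if arc $a$ is open, and 0 otherwise;
- $x^k_a$: the fraction of the demand of $k$ that uses arc $a$.

$$\text{(FCN)}\qquad \min\ \sum_a f_ay_a+\sum_{k\in K}d_k\sum_a c_ax^k_a \tag{1}$$

$$x^k(\delta^-(v))-x^k(\delta^+(v))=\begin{cases}1&v=k\\0&v\ne k\end{cases}\qquad(k\in K,\ v\in V)\tag{2}$$

$$0\le x^k_a\le y_a\qquad(k\in K,\ a\in\bar A)\tag{3}$$

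$$y_a\in\{0,1\}\qquad(a\in\bar A)\tag{4}$$

A plant or an arc can be *forbidden* by giving it a large fixed charge. A set of arcs that contains a directed path from $r$ to each customer is a *design*. By the max-flow min-cut theorem, (2) and (3) are solvable for a given $y\ge0$ exactly when the *di-cut inequalities* hold:

$$y(\delta^-(S))\ge1\qquad(S\subseteq V,\ S\cap K\ne\emptyset).\tag{5}$$

Let $P(H,K)$ be the set of all $y\ge0$ satisfying (5). This polyhedron is integral if and only if the LP-relaxation of FCN has no gap for $c=0$ and all $f$.

Walks, paths and cycles may traverse arcs in either direction, unless they are called directed. A *sink* of a walk is a place where a forward arc is followed by a backward arc. A *source* is a place where the reverse happens. The ends of a path are neither. A cycle of $H$ has as many sources as sinks, and at least one of each.

An *odd ring* is a cycle of $H$ whose number of sources is odd and at least three. A *moth* is a subdivision of the digraph in figure 1, that is, each arc is replaced by a directed path and these paths are internally disjoint.

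```
u1      u2      u3
|\     / \     /|
| \   /   \   / |
|  \ /     \ /  |
|   p       q   |
|    \     /    |
|     \   /     |
|      \ /      |
|       w       |
|     /   \     |
|   /       \   |
| /           \ |
k1             k2
```

Figure 1: The arcs are $u_1p,\ u_2p,\ u_2q,\ u_3q,\ pw,\ qw,\ wk_1,\ wk_2,\ u_1k_1,\ u_3k_2$.

**Lemma 1** *If $H$ contains an odd ring or a moth, then $P(H,K)$ is not integral for some $K$.*

**Proof** In both cases, arcs that are not mentioned are forbidden.

**Case 1:** an odd ring with $m$ sources. Its sinks are the customers, its arcs cost nothing, and the supply arcs of its sources cost 1. Opening each plant by one half costs $m/2$. A design costs at least $(m+1)/2$.

**Case 2:** a moth. Take $K=\{k_1,k_2\}$. Charge 1 for the supply arcs of $u_1,u_2,u_3$ and for the two arcs of the moth entering $w$. The other arcs of the moth cost nothing. Every design costs at least 2. The paths $ru_1k_1$, $ru_2pwk_1$ and $ru_3qwk_1$ share no charged arc, and symmetric paths exist for $k_2$. Hence the five charged arcs may be opened by one third, at a cost of $5/3$. $\square$

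Odd rings account for all half-integral violations. The proof below uses the subtree decomposition of Fragouli and Soljanin [8].

**Lemma 2** *If $H$ has no odd ring, then every half-integral $y\in P(H,K)$ dominates the average of two designs.*

**Proof** Take $\min\{2,2y_a\}$ copies of each arc $a$, and discard the nodes that cannot be reached from $r$. Call $r$ a *junction*, and treat the other nodes in topological order. The *origin* of an arc is the arc itself if its tail is a junction. Otherwise it is the origin of the arc selected at its tail. If two arcs entering $v$ have different origins, select two such arcs and call $v$ a junction. Otherwise select one arc entering $v$.

By induction, all directed paths from $r$ to a non-junction use the origin of its selected arc. Each customer has two arc-disjoint directed paths from $r$, so it is a junction.

The selected arcs with a common origin form an out-tree with a single first arc and no junction as an inner node. Form a graph on the origins, in which each junction other than $r$ is an edge between the origins of its two selected arcs. An odd cycle in this graph yields an odd ring: in each tree on the cycle, take the path between the two junctions concerned. This path has exactly one source.

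The graph is therefore bipartite. Give each selected arc the colour of its origin. Each junction other than $r$ is entered in both colours, and following one colour backwards leads to $r$. Both colour classes are designs. $\square$

**NOTE.** The six cycles of a moth have 1, 1, 1, 2, 2 and 4 sources. Thus a moth has no odd ring, and no half-integral point reveals its integrality gap.

## 3 Linear description for networks with fixed charges

The obstructions of section 2 are the only ones.

**Theorem 3** *Let $H$ be acyclic. Then $P(H,K)$ is integral for every $K\subseteq V$ if and only if $H$ contains no odd ring and no moth.*

We first state Lehman's theorem. A *clutter* is a family of sets none of which contains another. Its *blocker* consists of the minimal sets meeting all members. A clutter is *ideal* if the polyhedron $\{y\ge0: y(C)\ge1\text{ for all members }C\}$ is integral. Fixing variables at 0 or 1 gives a *minor*, and each non-ideal clutter has a minimally non-ideal minor. We write $\chi(F)$ for the incidence vector of $F$.

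**Theorem 4** (Lehman [13]; see also [6, 16]) *A minimally non-ideal clutter on a set $E$ of $n$ elements is of one of two types.*

*(a) The clutter and its blocker both equal $\{\{1,2\},\dots,\{1,n\},\{2,\dots,n\}\}$, up to numbering, with $n\ge3$.*

*(b) The clutter has exactly $n$ members $C_1,\dots,C_n$ of minimum size $\sigma$, and its blocker has exactly $n$ members $T_1,\dots,T_n$ of minimum size $\tau$. Both families have linearly independent incidence vectors. Each element lies in $\sigma$ of the $C_j$ and in $\tau$ of the $T_j$. Moreover $\mu=\sigma\tau-n\ge1$, and for a suitable numbering*

$$|C_i\cap T_i|=1+\mu,\qquad |C_i\cap T_j|=1\quad(i\ne j),\tag{6}$$

$$\sum_{j:\,a\in C_j}\chi(T_j)=\mathbf 1+\mu\,\chi(\{a\})\qquad(a\in E).\tag{7}$$

The idea of the proof of Theorem 3 is to take two minimum designs that share only a last arc. Together they contain a path with an odd number of sinks, which we try to complete to an odd ring. If the completion has the wrong parity, its shape is forced, and we obtain a moth.

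Necessity is Lemma 1. For sufficiency, suppose that $H$ has no odd ring and that some $P(H,K)$ is not integral. We construct a moth.

**Choice of $K$ and $E$:** Take $K$ inclusionwise minimal. Take a minimally non-ideal minor of the clutter of minimal sets $\delta^-(S)$ in (5). Remove the arcs fixed at 0, call the arcs fixed at 1 *free*, and let $E$ be the set of the other arcs.

A set $F\subseteq E$ *reaches* $v$ if $F$ and the free arcs contain a directed path from $r$ to $v$. For the rest of the proof, a *design* is a subset of $E$ that reaches all customers. A *cut* is a subset of $E$ that *separates* some customer, that is, meets all directed paths from $r$ to that customer. The minor consists of the minimal cuts, and its blocker consists of the minimal designs.

In type (a) every cut has at least two arcs. Lemma 2 then gives two disjoint designs, whereas any two members of this blocker intersect. So the minor is of type (b). Minimum size and linear independence give the following rule.

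**(R)** If two cuts satisfy $\chi(C)+\chi(C')\le\chi(C_i)+\chi(C_j)$, then $\{C,C'\}=\{C_i,C_j\}$. The same holds for designs and the $T_j$.

**Choice of $e$:** Let $e=(g,h)$ be an arc of $E$ whose head is last in a topological order. Let $W$ be the set of nodes reachable from $h$, including $h$. No arc leaves $W$, and all arcs inside $W$ are free.

By (7), we may assume that $C_1,\dots,C_\sigma$ are the minimum cuts containing $e$, and that among $T_1,\dots,T_\sigma$ exactly the first $\mu+1$ contain $e$. The sets $T_j-e$ with $j\le\sigma$ partition $E-e$. For distinct $i,j\le\mu+1$, equation (6) shows that $T_i-e$ misses $C_j$ and has $\mu$ arcs in $C_i$. Let $e_i$ be one of these arcs. Since $T_i$ is minimal and no arc of $E$ can follow $e$ on a directed path, $T_i-e$ reaches the head of $e_i$.

**Choice of $S_i$:** For $i\le\mu+1$, let $k_i$ be any customer separated by $C_i$. Let $S_i$ be the set of nodes from which $k_i$ is reachable without using $C_i$. Then $\delta^-(S_i)=C_i$, and each node of $S_i$ has a directed path to $k_i$ inside $S_i$. Put

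$$X_0=S_1\cap S_2,\qquad X_1=S_1\setminus S_2,\qquad X_2=S_2\setminus S_1.$$

We have $h\in X_0$ and $k_1,k_2\in W$. The set $T_1-e$ reaches no node of $S_2$, and $T_2-e$ reaches no node of $S_1$. The next four claims are symmetric in the indices 1 and 2.

**Claim 1:** *Each node of $S_1$ reached by $T_1-e$ is joined to $k_1$ by a path in $X_1$. In particular $k_1\in X_1$, so $k_1\neq k_2$.*

Such a node lies in $X_1$. Let $U$ be its connected component in $X_1$, and suppose that $k_1\notin U$. No arc joins $U$ and $X_1\setminus U$, and therefore

$$\chi(\delta^-(S_1\setminus U))+\chi(\delta^-(S_2\cup U))\le\chi(C_1)+\chi(C_2).$$

Both arc sets on the left are cuts. By (R), $\delta^-(S_2\cup U)$ is $C_1$ or $C_2$. But $T_1-e$ and $T_2-e$ both reach nodes of $S_2\cup U$, so both meet this cut. This is a contradiction.

The argument applies to any two of the indices $1,\dots,\mu+1$ and to any choice of the customers. Hence no two of $C_1,\dots,C_{\mu+1}$ separate the same customer.

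**Claim 2:** *Either some minimum cut not containing $e$ separates $k_2$, or $\mu=1$ and $T_1-e$ reaches $k_1$.*

Consider the vector with value $1/\sigma$ on $E$, 1 on the free arcs, and 0 on the removed arcs. It lies in $P(H,K-k_2)$, which is integral by the choice of $K$. So some $B\subseteq E$ with $|B|\le n/\sigma<\tau$ reaches all of $K-k_2$. Now

$$\sum_{j=1}^n|B\cap C_j|=\sigma|B|\le\sigma(\tau-1)=n-(\sigma-\mu).\tag{8}$$

Thus $B$ misses at least $\sigma-\mu$ of the $C_j$, and each of these separates $k_2$. Suppose that they all contain $e$. By the remark after Claim 1, their indices form exactly the set $J=\{2\}\cup\{\mu+2,\dots,\sigma\}$. By (8), $|B|=\tau-1$ and $B$ meets every other $C_j$ once. Summing (7) over $a\in B$ and using $\sum_j\chi(T_j)=\tau\mathbf 1$, we obtain

$$\mu\,\chi(B)=\mathbf 1-\sum_{j\in J}\chi(T_j).$$

The right-hand side is the incidence vector of the union of the sets $T_j-e$ with $j\le\mu+1$ and $j\ne2$. This union contains $e_1$. Hence $\mu=1$ and $B=T_1-e$, which proves the claim.

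**Choice of $B_1$ and $B_2$:** Let $B_i$ be a minimal arborescence rooted at $r$ that consists of arcs of $T_i-e$ and free arcs, and contains $g$ and all of $K\setminus W$. It avoids $W$. Since $(B_i\cap E)+e$ is a design, $B_i$ contains all of $T_i-e$. Note that $B_1$ avoids $S_2$ and $B_2$ avoids $S_1$.

**Claim 3:** *There is a path $\Pi$ in $B_1\cup B_2$, avoiding $r$, from a node $v_1\in X_1$ to a node $v_2\in X_2$, with no inner node in $S_1\cup S_2$. Its sinks are exactly its nodes common to $B_1$ and $B_2$, and their number is odd.*

Give the arcs of $B_i$ colour $i$, with two copies of an arc that belongs to both. Call the common nodes junctions. Detach each arc that leaves a junction from that junction, by giving it a new tail of its own.

Exchange the colours in one component of the resulting graph. Every junction other than $r$ is still entered in both colours, and all arcs at a non-junction still have the same colour. Thus both colour classes reach all junctions in the original network. The junctions include $g$ and $K\setminus W$, so adding $e$ gives two designs. By (R) these are $T_1$ and $T_2$, neither of which contains both $e_1$ and $e_2$. It follows that $e_1$ and $e_2$ lie in the same component.

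Take a path between their heads in this component. The new tails have degree one, so this is a path of $H$. Its sinks are its junctions, and its colour changes exactly there. Let $\Pi$ be the part from its last node in $S_1$ to its next node in $S_2$. It starts in colour 1 and ends in colour 2, which proves the claim.

**Claim 4:** *Let a path of $H$ have $m$ sinks and meet $W$ exactly in its two ends.*

*(i) If the ends lie in $X_1$ and $X_2$, the path extends to a cycle with $m+2$ sinks.*

*(ii) If the ends lie in $X_0$ and $X_2$, the path extends to a cycle with $m+1$ sinks.*

Both end arcs point into $W$. No free arc enters $S_1$ or $S_2$. Hence a directed path in $W$ that ends in $S_i$ lies in $S_i$, and a directed path from $W\cap X_i$ to $k_i$ lies in $X_i$.

(i) Take any $w\in W\cap X_0$. Choose directed paths $Q_1,Q_2$ from $w$ to $k_1,k_2$ that coincide up to a node $w'$ and are disjoint afterwards. Their common part lies in $X_0$. From the end in $X_i$, follow a directed path towards $k_i$ until it meets $Q_i$. It meets $Q_i$ after $w'$ and avoids $Q_{3-i}$. The two meeting points are the new sinks.

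(ii) Take a directed path from the end in $X_0$ to $k_2$. From the other end, follow a directed path towards $k_2$ until it meets the first path. The meeting point lies in $X_2$ and is the only new sink. This proves the claim.

We now extend $\Pi$. An *extension at $v_i$* is a walk in $S_i$ that starts at $v_i$ and stops at its first node in $W$. Its *weight* is the number of sinks that it adds when appended to $\Pi$, counting a possible sink at $v_i$.

By Claim 1, for $i=1,2$ there is an extension $Z_i$ at $v_i$ that is a path in $X_i$. If the two weights had the same parity, Claims 3 and 4(i) would give an odd ring. By symmetry, assume that $Z_2$ has even weight, and keep $Z_2$ fixed. Applying Claim 4 again yields:

**(P)** An extension at $v_1$ that is a path has odd weight if it ends in $X_1$, and even weight if it ends in $X_0$.

**Choice of $Z_1$:** Choose $Z_1$ anew. Among all extensions at $v_1$ that end in $X_1$, take one of minimum weight and, subject to this, of minimum length. Deleting a closed subwalk never increases the weight, because a sink occurs somewhere between any forward arc and a later backward arc. So $Z_1$ is a path, and by (P) its weight is odd.

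**Claim 5:** *$Z_1$ adds exactly one sink $p$. There is a directed path $Q$ in $S_1$ from $p$ to a node $w\in W\cap X_0$, which meets $Z_1$ only in $p$ and $W$ only in $w$.*

Let $p$ be the $j$-th sink added by $Z_1$. Follow a directed path $Q$ in $S_1$ from $p$ towards $k_1$, up to its first node in $W$. Suppose that $Q$ contains a node $u$ that precedes $p$ on $Z_1$. Follow $Z_1$ to $u$, go backwards along $Q$ to $p$, and continue along $Z_1$.

This walk has no sink at $p$. It has a sink at $u$ only if $u$ is entered by a forward arc. In that case the old walk also had a sink at or after $u$ and before $p$, for otherwise $H$ would have a directed cycle. So the weight decreases, a contradiction.

Hence $Z_1$ up to $p$, followed by $Q$, is a path and an extension of weight $j-1$. By minimality it ends in $X_0$, so $j-1$ is even by (P). Therefore there is no second sink.

After $p$, the path $Z_1$ runs backwards to a source and then forwards to $W$. By acyclicity, $Q$ does not meet the backward part. If it met the forward part, an extension of weight 0 would end in $X_1$. This proves the claim.

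**Claim 6:** *The path in $B_2$ between $g$ and $v_2$ avoids $r$.*

Suppose that the second alternative of Claim 2 holds. Then $e_1$ is the only arc of $T_1-e$ entering $S_1$. Go from $v_1$ backwards along $B_1$ to the head of $e_1$, and then forwards towards $k_1$ along $T_1-e$ and free arcs. The backward part is empty if the arc of $\Pi$ at $v_1$ points into $v_1$. This gives an extension in $X_1$ of weight 0, contrary to the choice of $Z_1$.

So some minimum cut $C$ with $e\notin C$ separates $k_2$. Let $S$ be the set of nodes from which $k_2$ is reachable without using $C$. Then $\delta^-(S)=C$ and $g\in S$. We have

$$\chi(\delta^-(S\cap S_2))+\chi(\delta^-(S\cup S_2))\le\chi(C)+\chi(C_2).$$

Since $e$ does not enter $S\cup S_2$, rule (R) gives $\delta^-(S\cup S_2)=C$. By (6), $T_2$ has just one arc in $C$. The paths of $B_2$ from $r$ to $g$ and from $r$ to $v_2$ both use this arc, and the claim follows.

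**Construction of the moth.** Let $Z$ be the path formed by $Z_1$, $\Pi$ and $Z_2$, with ends $z_1\in X_1$ and $z_2\in X_2$. It has an even number $2m$ of sinks. Seen from $z_1$, the first is $p$ and the second is the first sink $q$ of $\Pi$. No node of $Z$ before $q$ belongs to $B_2$.

Follow the path of Claim 6 from $g$ to its first node $u$ on $Z$, where possibly $u=g$. This path avoids $S_1$ and $W$, and $u$ is $q$ or lies beyond $q$. Let $Z'$ run along $Z$ from $p$ to $u$, along this path to $g$, and over $e$ to $h$. Let $\nu$ be its number of sinks. We close $Z'$ in two ways.

(i) Together with $Q$ and a directed path from $h$ to $w$, it forms a cycle with $\nu+1$ sinks.

(ii) Together with the part of $Z$ from $z_1$ to $p$, it extends by Claim 4(ii) to a cycle with $\nu+2$ sinks.

There is no odd ring, so $\nu=0$. Hence $u=q$, and the part of $Z'$ from $q$ to $h$ is directed. This part, together with the part of $Z$ from $q$ to $z_2$, extends by Claim 4(ii) to a cycle with $2m-1$ sinks. Thus $m=1$, and $Z$ has the form

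$$z_1\leftarrow u_1\rightarrow p\leftarrow u_2\rightarrow q\leftarrow u_3\rightarrow z_2,$$

where arrows denote directed paths. We also have directed paths from $p$ and from $q$ to $w$, which meet $Z$ only in their first nodes and each other only in $w$.

Close $Z$ as in Claim 4(i), using this node $w$. The path from $h$ to $w$ lies in $X_0$ and precedes $w$, so it meets the added paths only in $w$. If $w'\ne w$, deleting the two paths out of $u_2$ and the path from $w$ to $w'$ leaves a cycle with the three sources $u_1,u_3,w'$. This is excluded. So $w'=w$, and the paths form a moth. Theorem 3 is proved. $\square$

**Consequences.** The description persists when serving a customer is optional.

**Corollary 5** *If the acyclic network $H$ has no odd ring and no moth, then the constraints*

$$y(\delta^-(S))\ge z_v\quad(v\in S\subseteq V),\qquad 0\le y\le1,\qquad 0\le z\le1$$

*define an integral polytope.*

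**Proof** Add a customer $v'$ and an arc $(v,v')$ for each $v\in V$. This creates no cycle, so Theorem 3 applies. An integral covering polyhedron stays integral when upper bounds of 1 are imposed. Take the face on which $y_{(v,v')}=1$ for all $v$, and put $z_v=1-y_{(r,v')}$. $\square$

Theorem 3 also has a meaning for multicast from $r$. Coding attains the minimum cut (Ahlswede et al. [2]), and its largest advantage over fractional routing equals the integrality gap of (5) (Agarwal and Charikar [1]). Thus, for acyclic $H$, routing is optimal for all receivers and all capacities on $\bar A$ exactly when $H$ has no odd ring and no moth.

EXAMPLE: Without its root, the ELSS network of [11] has the arcs $(u_t,v_t)$, $(v_t,u_{t+1})$, $(v_t,w_t)$ and $(w_t,w_{t+1})$. Every cycle consists of two directed paths from some $v_s$ to some $w_t$. So there is no odd ring and no moth. The di-cut inequalities are therefore complete for arbitrary fixed charges on start-ups, set-ups, production and storage, even with outside supply and demand at every node. The same holds for each acyclic network whose cycles have at most two sources.

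## 4 The multi-commodity reformulation with unit costs

Arbitrary unit costs leave a much smaller class. Call a cycle *alternating* if each of its nodes is a source or a sink.

**Theorem 6** *Let $H$ be acyclic and without parallel arcs. The LP-relaxation of FCN has no gap for all $K,d,f,c$ if and only if the following conditions hold.*

1. *Every cycle is a triangle, or is alternating with an even number of sources.*
2. *No arc of $H$ leaves the sink of a triangle.*

**Proof** We begin with necessity. Arcs that are not mentioned are forbidden, and costs that are not mentioned are zero.

**Case 1:** A cycle violates condition 1. Allow its arcs. Choose an odd number $m\ge3$ of plants, consisting of all its sources and at most two nodes that are neither sources nor sinks. Each plant has fixed charge 1. The plants divide the cycle into $m$ segments. A segment either has one sink or is directed into a plant, and we make that node its customer.

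Start with all demands equal to 1, and treat the plants $v$ that are not sources in topological order. Give the arc of the cycle entering $v$ unit cost $1/(4d_v)$. Give the next customer downstream demand $4md_v$.

Serving each customer by one half from both ends of its segment costs at most $m/2+1/4$. Serving a customer from outside its segment costs at least $m$. So an integral solution costs at least $(m+1)/2$.

**Case 2:** There are arcs $(u,v),(v,w),(u,w),(w,w')$. Put fixed charge 1 on $(r,u),(v,w),(r,w')$, and unit cost 1 on $(u,w),(r,v)$. Take $d_w=1/4$ and $d_{w'}=2$. Sending halves along $ruw$ and $rvw$, and along $rw'$ and $ruvww'$, costs $7/4$. Every integral solution costs at least 2.

For sufficiency we use a theorem of Berge [5]. A family of sets is *balanced* if there are no distinct elements $\theta_1,\dots,\theta_m$, with $m\ge3$ odd, such that for each $i$ (modulo $m$) some member meets $\{\theta_1,\dots,\theta_m\}$ exactly in $\{\theta_i,\theta_{i+1}\}$. The elements of a balanced family can be given $N$ colours so that each member of size $N$ contains all colours.

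We may assume that no arc leaves a customer. Otherwise, move its demand to a new node attached by an arc without costs, which preserves both conditions. Take a rational optimal $y$, and an $N$ such that $Ny$ is integral. Replace each supply arc $a$ by $Ny_a$ *tokens*. A token is a new node with one unit of supply and a single arc, of capacity 1 and unit cost $c_a$, to the plant.

**Choice of the lists:** If an arc leaves $v$, each token has at most one directed path to $v$. Indeed, two such paths would contain a cycle with one source, that is, a triangle, and an arc would leave its sink. For these nodes we define lists $L(v)$ in topological order. The list of a token consists of the token itself. Each arc $(u,v)$ passes to $v$ the longest initial segment of $L(u)$ that its capacity permits. The list $L(v)$ consists of the tokens passed to $v$, ordered by the cost of their paths. Ties are broken by infinitesimal perturbations of the token costs.

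For each customer $k$, take an integral minimum cost flow of $N$ units within the capacities $Ny$. Decompose it into paths from a set $M_k$ of $N$ tokens. By the two conditions, a node $v$ has at most one arc $(v,v')$ to a proper ancestor of $k$. If it has such an arc, then no proper ancestor of $v$ has an arc to $k$. If $v$ itself also has an arc to $k$, choose the decomposition so that the cheapest tokens through $v$ go to $v'$.

The following hold for each proper ancestor $v$ of $k$, by induction in topological order.

(a) The tokens passing through $v$ belong to $L(v)$.

(b) Each token that precedes one of them in $L(v)$ belongs to $M_k$.

(c) An arc $(v,v')$ with $v'\ne k$ carries an initial segment of $L(v)$.

Statement (a) follows from (c) for the arcs entering $v$. By (c) at earlier nodes, an unused token of $L(v)$ has spare capacity along its whole path to $v$. It could replace any later token at lower cost, which gives (b). If $v'$ is a proper ancestor of $k$, all used tokens of $L(v)$ pass through $v$. So (b) and the choice of the decomposition give (c).

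By (a) and (b), $M_k$ is a union of initial segments of the lists of the in-neighbours of $k$. The same is true of each initial segment of $L(v)$, with the in-neighbours of $v$, if $v$ is not a token.

**The sets $M_k$ and the initial segments of the lists form a balanced family.** Suppose that $\theta_1,\dots,\theta_m$ show otherwise. For each $i$, choose a member for the pair $\theta_i,\theta_{i+1}$ that belongs to a topologically earliest node $b_i$. The nodes $b_i$ are distinct, since the members belonging to one node are nested.

Label each node with the first of $\theta_1,\dots,\theta_m$ in its list, if there is one. A node receives its label from an in-neighbour with the same label. Hence the nodes labelled $\theta_i$ are spanned by an out-tree rooted at $\theta_i$. By the choice of $b_i$, it has in-neighbours labelled $\theta_i$ and $\theta_{i+1}$, and its own label, if any, is one of these two.

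Join consecutive trees at $b_i$, by one entering arc if $b_i$ is labelled and by two otherwise. This gives a cycle through all the trees. Each $b_i$ is entered by an arc of this cycle, and every sink of the cycle is some $b_i$. The cycle also has a source, so it is not a triangle. By condition 1 it is alternating. But then it has exactly $m$ sinks, and $m$ is odd, a contradiction.

Colour the tokens by Berge's theorem. For each colour, serve every customer along the path of its token of that colour. An arc $a$ entering a customer is used by that customer alone, and (c) applies to all other arcs. Thus $a$ carries at most $Ny_a$ different tokens in all, and is open in at most $Ny_a$ of these $N$ solutions. Their average cost is at most the LP value. $\square$

## 5 Concluding remarks

For acyclic networks with supply and demand allowed at every node, Theorem 3 settles when the di-cut inequalities are complete. Theorem 6 settles the corresponding question with unit costs, for networks without parallel arcs.

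Neither theorem is a characterization for a prescribed set of plants, or for unit costs on prescribed arcs only. In particular, the results of [9] and [11] do not follow from them. The ELSS network satisfies the condition of Theorem 3 but, for two or more periods, violates that of Theorem 6. The tightness proved in [11] thus depends on where the plants, demands and unit costs are placed. Directed cycles, which arise with backlogging, are not covered either. We also do not know whether the networks of Theorem 3 can be recognized in polynomial time, or whether (5) is totally dual integral for them.
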